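# Weber location with limited distances and maximal covering in almost linear time, for i.i.d. customers with comparable weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Single Source Weber Problem with Limited Distances (SSWPLD) and the planar maximal covering problem are classically solved by enumerating the $O(n^2)$ regions defined by $n$ circumferences. For the SSWPLD each region requires a convex optimization, so the total time is roughly cubic. In this paper it is shown that both problems can be solved in $n^{1+o(1)}$ time, with high probability, when the customers are drawn independently from a common distribution. The distribution is unknown and arbitrary, provided that positions lie in the unit square and weights lie between $1$ and $n^{o(1)}$. Atoms and degenerate intersections are allowed. The covering problem is solved exactly, and the SSWPLD within any additive error $\varepsilon$ with $\log(1/\varepsilon)\le n^{o(1)}$. The result follows from a stronger one: if $k$ random customers, $1\le k\le n/2$, are deleted from any instance with such positions and weights, the remaining instance can be solved in $n^{2+o(1)}/k$ time with high probability.

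*Keywords: Weber problem, maximal covering, average-case complexity, branch-and-bound.*

## 1 The problem

Let $\mathcal N=\{1,\dots,n\}$, $n\ge2$, be a set of customers. Customer $i$ has a position $O_i\in\Re^2$, a radius $r_i>0$ and a weight $w_i>0$. Its *disc* is the closed disc with center $O_i$ and radius $r_i$. The SSWPLD asks for a point $X$ minimizing

$$z(X)=\sum_i w_i\min\{d(O_i,X),r_i\},$$

where $d$ is the Euclidean distance. The maximal covering problem asks for a point maximizing the total weight of the discs that contain it.

Drezner et al. [9] reduced the SSWPLD to $O(n^2)$ ordinary Weber problems, one for each region defined by the circumferences. Their enumeration was corrected by Aloise et al. [2] and Venkateshan [21]. Righini [19] enumerated the regions in $O(n^2\log n)$ time, also in degenerate cases. He observed that the Weber problems dominate the running time, and he suggested skipping some regions by means of bounds. The related algorithms of Liu and Jiang [15] and Müller et al. [18] also solve quadratically many subproblems in the worst case. With the nearly linear Weber algorithm of Cohen et al. [8], enumeration takes $n^3$ time up to logarithmic factors.

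The same enumeration solves the covering problem in $O(n^2\log n)$ time. Chazelle and Lee [5] obtained $O(n^2)$ for equal radii, and Aronov and Har-Peled [3] gave nearly linear approximation algorithms.

Random data do not help these enumerations, since a random sample can define $\Theta(n^2)$ regions. Here it is shown that almost all regions can nevertheless be skipped, without any assumption on the shape of the distribution.

Throughout the paper $O_i\in[0,1]^2$ and $1\le w_i\le\omega$, while the radii are unrestricted. Time is measured on a real RAM with square roots and random choices. Given $\sigma\in(0,1/2]$ and $\varepsilon\in(0,1]$, let

$$L=\log\frac{n\omega}{\sigma\varepsilon},\qquad \Gamma=L\cdot2^{\sqrt{\log(n\omega)\log L}},$$

with logarithms in base 2. For the covering problem we set $\varepsilon=1$.

**Theorem 1** *Take any instance with $O_i\in[0,1]^2$ and $1\le w_i\le\omega$, and delete each customer independently with probability $\sigma$. Given the remaining instance and $n,\omega,\sigma,\varepsilon$, randomized algorithms find for that instance*

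*(a) a point whose SSWPLD cost exceeds the minimum by at most $\varepsilon$;*

*(b) an optimal solution of the maximal covering problem.*

*For any fixed $c$, they do so in $(n\omega^2/\sigma)\,\Gamma^{O(1)}$ time with probability at least $1-n^{-c}$.*

The deletions are needed only for the time bound. On every input, the answers are correct with high probability over the random choices of the algorithms.

**Corollary 1** *Assume $\omega\le n^{o(1)}$ and $\log(1/\varepsilon)\le n^{o(1)}$. With probability at least $1-n^{-c}$, tasks (a) and (b) are completed*

*(i) in $n^{2+o(1)}/k$ time, after a uniformly random set of $k$ customers, $1\le k\le n/2$, is deleted from any instance as above;*

*(ii) in $n^{1+o(1)}$ time, when the $n$ triples $(O_i,r_i,w_i)$ are drawn independently from any one distribution on $[0,1]^2\times(0,\infty)\times[1,\omega]$. Neither the algorithms nor the bound depend on the distribution.*

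*Proof.* For (i) take $\sigma=k/n$, so that $\Gamma=n^{o(1)}$. Exactly $k$ customers are deleted with probability at least $1/(n+1)$. Conditioning on this event therefore multiplies the failure probability by at most $n+1$. For (ii), observe that $n$ independent samples can be generated by drawing $2n$ and deleting $n$ of them at random, and apply (i). $\square$

The idea is the following. A branch-and-bound search is slow when many distant locations have almost the same value. If two locations are separated by $q$ circumferences, the deletions disturb the difference of their values by about $\sqrt{\sigma q}$ individual contributions. For constant $\sigma$, this is just the accuracy that sampling can reach in time almost linear in the number of circumferences involved. Geometric arguments then show that, when a cell is divided into about $R^2$ parts, only about $R$ of them need to be explored.

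Several ingredients come from earlier work. The subdivision into squares is that of Hansen et al. [12], and the polynomial representation of distant customers follows Greengard and Rokhlin [11]. The estimators use multilevel sampling (Heinrich [14]); the one in Section 4 adapts that of Matheny and Phillips [17]. Beier and Vöcking [4] used randomness to separate good solutions, for coefficients with bounded densities. Agarwal et al. [1] and Har-Peled and Raichel [13] showed that random radii or weights make certain quadratic geometric structures nearly linear in size. In the present setting no density is available, and the arrangement may remain quadratic.

Section 2 contains the probabilistic tool. Section 3 proves Theorem 1(a) and Section 4 proves Theorem 1(b).

## 2 Random deletions break ties

**Notation.** Let $A\subseteq\mathcal N$ be the set of *present*, i.e. not deleted, customers, and let $W=n\omega$. Put $\psi_i(X)=r_i-d(O_i,X)$. Both problems consist of maximizing

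$$G(X)=\sum_{i\in A}w_i\,g_i(X).$$

For the SSWPLD $g_i=\max\{\psi_i,0\}$, so that $z=\sum_{i\in A}w_ir_i-G$. For covering, $g_i$ is the indicator function of disc $i$. Projecting a point onto $[0,1]^2$ does not increase its distance from any $O_i$. Hence $G$ has a maximizer $X^*$ over $\Re^2$ that lies in the unit square. We write $M(\Delta)$ for the maximum of $G$ on a set $\Delta$.

Let $R$ be the power of two with $\Gamma^a\le R<2\Gamma^a$, where $a$ is a sufficiently large constant. In particular, $R$ exceeds a large constant times $L^6$. The notation $O^*(\cdot)$ hides factors $R^{O(1)}$. The definition of $\Gamma$ gives

$$L^{O(1+\log W/\log R)}=O^*(1).\tag{1}$$

An event holds *with high probability* (w.h.p.) if it fails with probability at most $2^{-cL}$, where $c$ can be made as large as needed by increasing the constants in the construction. We only intersect $2^{O(L)}$ such events. Finally, $B=\Theta(L)$ is an integer with a sufficiently large implicit constant.

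The next lemma is Erdős's argument for the Littlewood–Offord problem [10], with the random chain of Lubell [16].

**Lemma 1** *Let $J\subseteq\mathcal N$ be a fixed set of $q\geq1$ customers. Let $F$ be a real function on the subsets of $J$ that increases by at least $1$ whenever an element is added. For every real $x$ and every integer $\tau\ge1$,*

$$\Pr\big[\,|F(A\cap J)-x|\le4\tau\,\big]=O\big(\tau/\sqrt{\sigma q}\big).$$

*Proof.* Generate $A\cap J$ by ordering $J$ uniformly at random and keeping the first $K$ elements, where $K$ is an independent binomial variable with parameters $q$ and $1-\sigma$. Given the order, at most $8\tau+1$ values of $K$ satisfy the inequality. The variance of $K$ is at least $\sigma q/2$, so each value has probability $O(1/\sqrt{\sigma q})$. $\square$

## 3 A new algorithm for the SSWPLD

The algorithm explores a tree of closed squares rooted at $[0,1]^2$. A square $\Delta$ of side $u$ has $R^2$ children of side $v=u/R$. Squares of side at most $\varepsilon/(2W)$ are not divided. Thus the tree has $O(L)$ levels and $2^{O(L)}$ squares, and it does not depend on $A$.

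We repeatedly use the inequality

$$d(O,X+y)\le d(O,X)+\langle e,y\rangle+\frac{|y|^2}{2\,d(O,X)},\qquad e=\frac{X-O}{d(O,X)},\tag{2}$$

which follows from $\sqrt{1+x}\le1+x/2$.

### 3.1 Step 1: Classification of the customers

Let $\delta$ be the distance from $O_i$ to the center of $\Delta$. Customer $i$ is *central* for $\Delta$ if $\delta<200u$. Otherwise it is

- *inner*, if $r_i>\delta+4u$;
- *outer*, if $r_i<\delta-4u$;
- *crossing*, in the remaining case.

Central and crossing customers are called *pending*. Every point of $\Delta$ is within distance $u$ of its center, which gives the following.

**Observation 1** *On $\Delta$ we have $\psi_i>3u$ for inner customers, $\psi_i<-3u$ for outer customers and $|\psi_i|\le5u$ for crossing customers. A customer that is inner, outer or non-central for $\Delta$ has the same property for the children of $\Delta$.*

For an inner customer $i$, consider the first square on the path from the root to $\Delta$ for which $i$ is inner. Let $\delta_i$ be the distance from $O_i$ to the center of that square. On that square, and hence on $\Delta$,

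$$0.995\,\delta_i\le d(O_i,X)\le1.005\,\delta_i.\tag{3}$$

Counting only present customers, let $\mu(\Delta)$ be the total pending weight, let $\nu(\Delta)$ be the total central weight, and put

$$\kappa(\Delta)=\sum_{i\text{ inner}}\frac{w_i}{\delta_i},\qquad \ell(\Delta)=u\,\kappa(\Delta)+\nu(\Delta).$$

We call $\ell(\Delta)$ the *load* of $\Delta$. It is at most $W$. The argument $\Delta$ is omitted when it is clear.

For each square the algorithm stores the list of present pending customers, the number $\kappa$, and a polynomial $P_\Delta$ that replaces the inner customers. When $i$ becomes inner, write $d(O_i,X)=\delta_i\sqrt{1+y(X)}$. Here $y$ is a quadratic polynomial and $|y|<1/2$ by (3). Truncating the binomial series after $O(L)$ terms gives an error below $2^{-cL}$ for any desired constant $c$. The resulting approximation of $w_i\psi_i$ is added to the polynomial inherited from the parent.

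Therefore $P_\Delta$ has degree $O(L)$, and it approximates the total contribution of the inner customers on $\Delta$ to any prescribed accuracy $2^{-O(L)}$. Since weights are at least $1$, the data of all children are computed in $O^*(1+\mu(\Delta))$ time.

### 3.2 Step 2: Discarding crowded squares

A square is *admissible* if $\mu\le1000\,\ell$. The root is admissible, because all customers are central for it.

**Rule 1.** *Children that are not admissible are discarded.*

**Lemma 2** *Every square containing $X^*$ is admissible.*

*Proof.* Consider the four points obtained by moving $X^*$ by $60u$ parallel to an axis. Let $D_i$ be the average of $g_i$ over these points, minus $g_i(X^*)$. Optimality gives $\sum_{i\in A}w_iD_i\le0$.

For an outer customer $D_i\ge0$, and for a central one $D_i\ge-60u$. For an inner one, (2), (3) and $g_i\ge\psi_i$ give $D_i\ge-1810u^2/\delta_i$.

Let $i$ be crossing. Then $d(O_i,X^*)\ge199u$, and one of the four moves $y$ has $\langle e,y\rangle\le-60u/\sqrt2$. By (2), this move increases $\psi_i$ by more than $33u$, to a value above $28u$. Hence $D_i\ge7u-5u=2u$.

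Summing, $2u(\mu-\nu)\le1810u^2\kappa+60u\nu$. Thus $\mu\le905u\kappa+31\nu$. $\square$

**Lemma 3** *If $\Delta$ is admissible, each child $\Delta'$ satisfies $\ell(\Delta')\le7\ell(\Delta)/R+\nu(\Delta)$.*

*Proof.* The inner customers of $\Delta$ contribute $v\kappa(\Delta)\le\ell(\Delta)/R$ to $\ell(\Delta')$. A crossing customer of $\Delta$ contributes only if it becomes inner, and then at most $vw_i/(199u)$. By admissibility, these terms sum to less than $6\ell(\Delta)/R$. A central customer of $\Delta$ contributes at most $w_i$. $\square$

### 3.3 Step 3: Comparing the children

**Lemma 4** *Let $\Delta$ be admissible with $\mu>0$, and let $\tau$ be a positive integer with $\tau^2\le\ell$. In $O^*(\ell^2/\tau^2)$ time one can compute numbers $\widetilde M(\Delta')$ such that w.h.p. $|\widetilde M(\Delta')-M(\Delta')|\le\tau v$ for all children $\Delta'$.*

*Proof.* Let $2^t$ be the smallest power of two not below $10^4R\ell/\tau$. For $j=0,\dots,t$, let $\mathcal G_j$ be the grid of spacing $u2^{-j}$ on $\Delta$. The finest spacing $h=u2^{-t}$ divides $v$, and $\ell h\le10^{-4}\tau v$.

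A maximizer of $G$ on $\Delta'$ is a convex combination of the corners of a cell of $\mathcal G_t$ contained in $\Delta'$. Replace its value by the same combination of the corner values. By (2) and (3), the inner customers lose at most $2\kappa h^2\le2\ell h$. The pending customers lose at most $\sqrt2\,\mu h$. Hence some point of $\mathcal G_t\cap\Delta'$ has value at least $M(\Delta')-0.15\,\tau v$.

It remains to estimate the total contribution $H$ of the pending customers on $\mathcal G_t$. On the four points of $\mathcal G_0$ it is computed exactly. For $Y\in\mathcal G_j\setminus\mathcal G_{j-1}$, let $Y'$ be a nearest point of $\mathcal G_{j-1}$. Draw a customer $i$ from the list with probability $w_i/\mu$. The variable $\mu\,(g_i(Y)-g_i(Y'))$ has mean $H(Y)-H(Y')$ and absolute value at most $2^{t-j}\tau v$.

Average $\Theta(L^34^{t-j})$ independent copies of this variable. Since $t=O(L)$, Hoeffding's inequality bounds the error by $\tau v/(2t)$ w.h.p. Adding these increments level by level gives all values of $H$ within $\tau v/2$.

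Let $\widetilde M(\Delta')$ be the largest value of $P_\Delta$ plus the estimate of $H$ on $\mathcal G_t\cap\Delta'$. The error of $P_\Delta$ can be assumed below $\tau v/10$, so the total error is below $\tau v$. Each level uses $O(L^34^t)$ samples, and $4^t=O(R^2\ell^2/\tau^2)$. $\square$

Define the threshold $\ell_0=\omega R^8/\sigma$.

**Rule 2.** *If $\ell(\Delta)\ge\ell_0$, Lemma 4 is applied with $\tau=\lfloor\sqrt{\ell(\Delta)/\ell_0}\rfloor$. A child is discarded if its estimate is more than $2\tau v$ below the largest estimate among all $R^2$ children.*

Rule 2 takes $O^*(\ell\,\ell_0)$ time. When the estimates are accurate, it discards no child with $M(\Delta')=M(\Delta)$, and every child it keeps satisfies

$$M(\Delta')\ge M(\Delta)-4\tau v.\tag{4}$$

### 3.4 Step 4: Terminal squares

If $u\le\varepsilon/(2W)$, the value at the center of $\Delta$ is within $\varepsilon/2$ of $M(\Delta)$, because $G$ is $W$-Lipschitz.

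If $\mu=0$, then $G$ is concave on $\Delta$. A point with value at least $M(\Delta)-\varepsilon/2$ is found by two nested ternary searches with $O(L^2)$ evaluations of $P_\Delta$. Indeed, when a concave function of one variable is evaluated with error $\eta$, dropping a third of the interval lowers its maximum by at most $4\eta$. The nested searches therefore lose $O(L^2\eta)$, which can be made negligible.

The whole procedure is shown in Algorithm 1. It is called on the root. Each recorded point is evaluated within $\varepsilon/4$ from the data of its square, and the best one is returned.

**Algorithm 1** The recursive exploration of a square.

```
1: procedure Explore(Δ)
2:     if u ≤ ε/(2W) or μ(Δ) = 0 then
3:         record the point found by Step 4
4:     else
5:         compute the data of all children of Δ
6:         apply Rule 1
7:         if ℓ(Δ) ≥ ℓ₀ then apply Rule 2
8:         for each child Δ' not discarded do Explore(Δ')
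```

**Lemma 5** *On every input, w.h.p. the returned point has value at least $G(X^*)-\varepsilon$.*

*Proof.* W.h.p. all estimates are accurate. Then neither rule discards a square containing $X^*$, so some recorded point has value at least $G(X^*)-\varepsilon/2$. The final comparison loses at most $\varepsilon/2$. $\square$

### 3.5 Computational complexity

Fix a square $\Delta$ of the tree and an integer $\tau\in[1,W]$. Given a sequence $\Delta_0,\dots,\Delta_B$ of its children, define for $b=1,\dots,B$

$$J_b=\{i\in\mathcal N:\ g_i=0\text{ on }\Delta_0\cup\dots\cup\Delta_{b-1},\ \ g_i\ge v\text{ on }\Delta_b\}.$$

The sequence is a *$\tau$-ladder* if $|J_b|\ge\tau^2R^7/\sigma$ for all $b$. This property does not depend on the deletions. A $\tau$-ladder is *flat* if $|M(\Delta_b)-M(\Delta_0)|\le4\tau v$ for all $b$.

**Lemma 6** *W.h.p. there is no flat $\tau$-ladder, for any square and any $\tau$.*

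*Proof.* Fix a ladder. The sets $J_b$ are disjoint, and $M(\Delta_b)$ does not depend on the customers of $J_{b+1},\dots,J_B$. Reveal first which customers outside all the $J_b$ are present; this determines $M(\Delta_0)$. Then reveal $J_1,J_2,\dots$ in order.

At stage $b$, the quantity $M(\Delta_b)/v$ is a function of $A\cap J_b$ that increases by at least $1$ with each added customer. By Lemma 1, the $b$-th flatness condition has conditional probability $O(R^{-3.5})\le R^{-3}$.

Hence the ladder is flat with probability at most $R^{-3B}$. There are at most $R^{2B+2}$ sequences for each of the $2^{O(L)}$ pairs $(\Delta,\tau)$, and a union bound concludes the proof. $\square$

In the rest of this section we assume that all estimates are accurate and that no ladder is flat. A square is *expanded* if line 5 is executed for it. An expanded square is *plain* if $\nu\le\ell/R$, and *rich* otherwise. By Lemma 3, the children of a plain square have load at most $8\ell/R$, and those of a rich square at most $2\ell$.

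**Lemma 7** *If $\Delta$ is plain and $\ell\ge\ell_0$, only $O(RL)$ of its children are explored.*

*Proof.* For each inner customer, consider the line from $O_i$ to the center of $\Delta$. Exchanging the axes if necessary, at least half of the sum $\kappa$ comes from customers whose line makes an angle of at least $45^\circ$ with the horizontal. Call these customers *steep*. Put $\gamma=4\cdot10^5$.

Take two explored children $\Delta'$ and $\Delta''$ in the same horizontal row, with $\Delta'$ on the left and at least $\gamma$ children between them. Let $X'$ and $X''$ maximize $G$ on them, let $Y$ be their midpoint, and let $s=d(X',X'')\ge\gamma v$. Define

$$E_i=g_i(Y)-\tfrac12\big(g_i(X')+g_i(X'')\big).$$

By (4), $\sum_{i\in A}w_iE_i\le4\tau v$. Let $S$ be the set of present customers for which $\psi_i(X')$ and $\psi_i(X'')$ have strictly opposite signs. There are three lower bounds on $E_i$.

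- If $i\in A\setminus S$, then $E_i\ge0$, because $\psi_i$ is concave and $g_i\ge0$.
- If $i\in S$, the same two facts give $E_i\ge-\frac12\min\{|\psi_i(X')|,|\psi_i(X'')|\}\ge-s/4$.
- If $i$ is steep, the angle $\alpha$ between the segment $X'X''$ and the direction from any of its points to $O_i$ lies in $[43^\circ,137^\circ]$. Along the segment, the second derivative of $d(O_i,\cdot)$ is $\sin^2\alpha/d(O_i,\cdot)\ge0.4/\delta_i$. Hence $E_i\ge s^2/(20\delta_i)$.

Writing $w(S)$ for the weight of $S$, we obtain $\kappa s^2/40-s\,w(S)/4\le4\tau v$. Since $u\kappa\ge\ell/2$ and $\tau\le\ell/R$,

$$w(S)\ \ge\ \frac{\kappa s}{10}-\frac{16\tau v}{s}\ \ge\ \Big(\frac{\gamma}{20}-1\Big)\frac{\ell}{R}.$$

Both children are admissible, so each has pending weight at most $8000\,\ell/R$. After removing their pending customers from $S$, weight at least $2\ell/R$ remains. Every remaining customer is inner for one child and outer for the other. One of the two orientations is shared by at least $\ell/(R\omega)\ge\tau^2R^7/\sigma$ customers. Call the pair *rising* if this many customers are outer for $\Delta'$ and inner for $\Delta''$, and *falling* otherwise.

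Let $i$ be outer for $\Delta'$ and inner for $\Delta''$. Then $g_i\ge v$ on $\Delta''$. On each horizontal line through the row, $\psi_i$ is concave, negative in $\Delta'$ and positive in $\Delta''$. So $g_i$ vanishes on $\Delta'$ and on all children of the row to its left.

Now suppose that a row contains more than $2B(\gamma+1)$ explored children. Selecting every $(\gamma+1)$-th of them gives $2B$ consecutive pairs as above. By symmetry we may assume that $B$ of these pairs are rising. Let $\Delta_0$ be the left child of the first rising pair, and let $\Delta_b$ be the right child of the $b$-th. This sequence is a $\tau$-ladder, and it is flat by (4), a contradiction. Hence each of the $R$ rows contains $O(L)$ explored children. $\square$

*Proof of Theorem 1(a).* Correctness is Lemma 5. For the time bound, define $\Phi(\Delta)=\ell\min\{\ell,\ell_0\}$. An expanded square has $1\le\mu\le1000\,\ell$. Its expansion, together with the treatment of its terminal children, therefore takes $O^*(\Phi(\Delta))$ time.

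If $\Delta$ is plain, the sum of $\Phi$ over its explored children is $O(L)\,\Phi(\Delta)$. Indeed, for $\ell<\ell_0$ the sum is at most $R^2(8\ell/R)^2=64\ell^2$. For $\ell\ge\ell_0$, Lemma 7 bounds it by $O(RL)(8\ell/R)\,\ell_0$. If $\Delta$ is rich, the sum is at most $2R^2\ell\,\ell_0$.

The loads of expanded squares lie between $10^{-3}$ and $W$. From a plain square to a child, the load drops by a factor of at least $R/8\geq\sqrt R$. So a descending path of plain squares has length $O(1+\log W/\log R)$.

The root, if expanded, is rich. Charge each plain square to its nearest rich ancestor. By (1), the total of $\Phi$ over a rich square $\Delta$ and the squares charged to it is $O^*(\ell(\Delta)\,\ell_0)$.

Finally, each customer is central for $O(1)$ squares of each level, so

$$\sum_{\Delta\text{ rich}}\ell(\Delta)\le R\sum_{\Delta}\nu(\Delta)=O(RWL).$$

The total time is $O^*(W\ell_0)=O^*(n\omega^2/\sigma)$. $\square$

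## 4 A new algorithm for maximal covering

In this section $g_i$ is the indicator function of disc $i$. Arbitrarily many circumferences may now pass through an optimal point, so squares are replaced by cells adapted to the discs. A disc *crosses* a set if it neither contains it nor misses it. It *separates* two points if it contains exactly one of them.

### 4.1 Step 1: Subdivision into trapezoids

A *trapezoid* is an open cell bounded by at most two $x$-monotone arcs and two vertical segments. The root is $(-1,2)^2$. For a trapezoid $\Delta$, the algorithm stores the weight of the present discs containing it and the list of the $m=m(\Delta)$ present discs crossing it. If $m=0$, then $G$ is constant on $\Delta$ and any point of $\Delta$ is recorded.

Otherwise we use random sampling as in Clarkson [7]. Draw $s=\Theta(RL)$ discs from the list, uniformly and independently, and construct the vertical decomposition of their circumferences within $\Delta$. It consists of $O(s^2)$ trapezoids, relatively open edges and vertices. The trapezoids are the children of $\Delta$.

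The best point on the edges and vertices is found exactly and recorded. This is done by sorting the intersections of each edge with the listed circumferences. The whole step takes $O^*(m)$ time.

At any depth, every cell is determined by a constant number of circumferences and sides of the root. So all cells belong to a family $\mathcal T$ of $n^{O(1)}$ sets that depends only on $\mathcal N$. For a fixed cell crossed by more than $m/R$ listed discs, the sample contains none of those discs with probability at most $e^{-s/R}$. A union bound over $\mathcal T$ gives the following.

**Observation 2** *W.h.p. every cell of the decomposition is crossed by at most $m/R$ listed discs. If the discs are drawn in proportion to their weights, w.h.p. the discs crossing any cell carry at most a fraction $1/R$ of the listed weight.*

### 4.2 Step 2: Comparing the children

**Lemma 8** *Let $\tau$ be a positive integer with $\tau^2\le m$. In $O^*(\omega^2m^2/\tau^2)$ time one can estimate $M(\Delta')$ within $\tau$, w.h.p., for all children $\Delta'$ of $\Delta$.*

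*Proof.* Start an auxiliary recursion at each child, at depth $0$. A trapezoid at depth $j$ holds a constant and a list of total weight at most $U_j=\omega m/R^j$. If $U_j\le\tau/2$, the list is ignored.

Otherwise the list is replaced by $s_j=\Theta(L^3U_j^2/\tau^2)$ independent draws proportional to weight, which share its total weight equally. Then Step 1 is applied with weighted sampling, and the recursion continues in all children. The estimate is the largest value found.

The points of the plane fall into $O(n^2)$ classes according to the discs containing them. By Hoeffding's inequality, w.h.p. each replacement changes the represented function everywhere by at most $\tau/(CL)$, for any desired constant $C$. The depth is $O(1+\log W/\log R)=O(L)$, so the total error is at most $\tau$.

By (1), there are $O^*(R^{2j})$ trapezoids at depth $j$. Each one that is subdivided costs $O^*(s_j)$, and $R^{2j}s_j=O^*(\omega^2m^2/\tau^2)$. $\square$

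Define the threshold $m_0=R^{25}/\sigma$.

**Rule 3.** *If $m\ge m_0$, Lemma 8 is applied with $\tau=\lfloor\sqrt{m/m_0}\rfloor$. A child is discarded if its estimate is more than $2\tau$ below the estimate of another child, or more than $2\tau$ below the best value on the edges and vertices.*

All other children are explored recursively, and the best recorded point is returned. When the estimates are accurate, no child with $M(\Delta')=M(\Delta)$ is discarded. Recorded values are exact, so the returned point is optimal. Moreover, every child kept by Rule 3 has $M(\Delta')\ge M(\Delta)-4\tau$.

### 4.3 Computational complexity

Two known results are used.

- (Chazelle and Welzl [6].) Any $p$ points in the plane admit a matching of $\lfloor p/2\rfloor$ pairs such that every disc separates $O(\sqrt p)$ of the pairs.
- (Sharir [20].) For $s$ discs in general position and $k\ge1$, only $O(sk)$ intersection points of their circumferences lie in the interior of at most $k$ discs.

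Let $p=\Theta(B^2)$, with a sufficiently large implicit constant.

**Lemma 9** *W.h.p. the following holds for every trapezoid $\Delta\in\mathcal T$ with $m\ge m_0$, with $\tau$ as in Rule 3. There are no $p$ points of $\Delta$, all with value at least $M(\Delta)-4\tau$, such that every two are separated by more than $m/R$ present discs.*

*Proof.* Let $\overline m$ be the number of discs of $\mathcal N$ crossing $\Delta$. By Chernoff's bound, w.h.p. $\overline m\le4m$ for all $\Delta$ with $\overline m\ge m_0$. Before the deletions, fix a partition of $\Delta$ into at most $R^5$ *pieces*, each crossed by at most $\overline m/R^2$ discs of $\mathcal N$. It exists by Observation 2, applied with $R^2$ in place of $R$.

Fix an integer $\tau\in[1,n]$ and $B$ pairs of pieces $(F_b,F_b')$. Let $J_b$ be the set of discs of $\mathcal N$ that contain $F_b$, miss $F_b'$, and cross none of the sets $F_j\cup F_j'$ with $j\ne b$. Call the system of pairs *split* if $|J_b|\ge\tau^2R^{23}/\sigma$ for all $b$.

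The sets $J_b$ are disjoint. The difference $M(F_b)-M(F_b')$ increases by at least $1$ when a disc of $J_b$ is added, and it is unaffected by the other sets $J_j$. Given the customers outside all these sets, the $B$ differences are therefore independent.

For a split system, Lemma 1 shows that each difference lies in $[-4\tau,4\tau]$ with probability $O(R^{-11.5})\le R^{-11}$. There are at most $R^{10B}$ systems for each $\Delta$ and $\tau$. Hence w.h.p. no split system has all its differences in $[-4\tau,4\tau]$.

Now suppose that $p$ points as in the statement exist. At most $4pm/R^2\le m/(2R)$ discs cross a piece containing one of them; ignore these discs. Group the others by the subset of the $p$ points that they contain. There are $O(p^3)$ groups. Thus every two of the points are separated by a group of size at least

$$\Omega\big(m/(Rp^3)\big)\ \ge\ m/R^2\ \ge\ \tau^2R^{23}/\sigma .$$

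Take the matching of Chazelle and Welzl, and choose such a group for each of its pairs. Say that two pairs conflict if the group of one separates the other. The conflict graph has average degree $O(\sqrt p)$. By Turán's theorem, it has an independent set of size $\Omega(\sqrt p)\ge B$.

Take $B$ of these pairs, and order each so that its group contains the first point. The pieces containing them form a split system. The maximum of $G$ on each of these pieces lies in $[M(\Delta)-4\tau,M(\Delta)]$, so all differences lie in $[-4\tau,4\tau]$. This is a contradiction. $\square$

**Lemma 10** *W.h.p. every application of Rule 3 keeps $O(RL^4)$ children.*

*Proof.* Choose a maximizer of $G$ in each kept child. Among these points, take a maximal subset in which every two are separated by more than $m/R$ present discs. By Lemma 9, it has fewer than $p$ elements; call them *anchors*. Every chosen point is separated from some anchor by at most $m/R$ present discs.

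Pairs of points determine only $O(n^4)$ different sets of separating discs. By Chernoff's bound, w.h.p. each such set of at most $m/R$ listed discs receives at most $k=O(L)$ of the $s$ draws of Step 1. So every kept child lies in a face of the sample arrangement that is separated from some anchor by at most $k$ sampled discs.

Fix an anchor. It lies in a child, hence on no sampled circumference. An inversion centered at it maps these faces to faces covered by at most $k$ discs. By Sharir's bound, they have $O(sk)$ edges in total.

This bound extends to degenerate samples. Remove duplicates and increase the radii slightly, the smaller ones by more, so that tangencies become crossings. Then perturb to general position. Distinct edges give distinct edges, lying in the interior of the same discs.

Clipping to $\Delta$ adds $O(s)$ edges, and the size of a vertical decomposition is linear in the number of edges. Therefore the number of kept children is $O(psk)=O(RL^4)$. $\square$

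*Proof of Theorem 1(b).* Correctness was shown after Rule 3. Put $\Phi(\Delta)=m\min\{m,m_0\}$. Processing a trapezoid with $m\ge1$ takes $O^*(\omega^2\Phi(\Delta))$ time.

For $m<m_0$, the sum of $\Phi$ over the children is $O(s^2)(m/R)^2=O(L^2)\,\Phi(\Delta)$. For $m\ge m_0$, Lemma 10 bounds the sum over the kept children by $O(RL^4)(m/R)\,m_0=O(L^4)\,\Phi(\Delta)$.

The depth is $O(1+\log n/\log R)$, and $\Phi\le nm_0$ at the root. By (1), the total time is $O^*(\omega^2nm_0)=O^*(n\omega^2/\sigma)$. $\square$

## 5 Conclusions

When the weights are comparable, no distribution of i.i.d. customers makes the SSWPLD or the maximal covering problem substantially harder than reading the input. Moreover, deleting $n^\eta$ random customers, for any fixed $\eta\in(0,1)$, turns every such instance into one that can be solved in subquadratic time. For the SSWPLD no intersection of circumferences is ever computed, so the degeneracies studied in [19, 21] need no special treatment. Some questions remain open.

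**Dependence on the deletion probability.** Take $k$ instances with $m\ge2$ unit-weight customers each. Scale them by a common factor and place them so that discs of different instances are disjoint. With $\sigma=1/m$, the instance with the largest maximum of $G$ is left intact with probability at least $1/4$, and deletions never increase $G$. Replacing $1/\sigma$ by $1/\sigma^{1-\eta}$ in Theorem 1 would therefore find the best optimum among $k$ such worst-case instances in about $m^{2-\eta}$ time per instance. No lower bound is proved here.

**Weights and dependent data.** The factor $\omega^2$ makes the bound weak for widely different weights, and we do not know whether it can be removed. Corollary 1(ii) also does not cover radii computed from the whole sample, such as dual prices in column generation.

**Implementations.** The constants were chosen to simplify the proofs, and they are far too large for direct use. It remains to be tested whether discarding cells by sampled estimates accelerates branch-and-bound in practice.
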